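# Gradient Descent with Basis Exchange Is Optimal Among Efficient Algorithms for Arbitrary Dual Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study on-line linear prediction with the square loss when the instances and the comparison vectors are measured in an arbitrary pair of dual norms. Kivinen and Warmuth posed the problem of finding a good algorithm for each such pair. Nearly optimal algorithms are now known to exist, but the known constructions take exponential time. We determine what can be done in polynomial time.

Suppose that the norm is given by a program and lies within a factor $D$ of some Euclidean norm. In suitable coordinates, Gradient Descent has total loss at most $D^2$ on normalized noise-free data. We show that, unless NP has polynomial-size circuits, the best loss that an efficient algorithm can guarantee over $\ell$ trials grows like $\ell^{\alpha}$, with the exact exponent $\alpha=(2/\pi)\arccos(1/D)$. For general norms with optimal loss at most $L$, the exponent is $1-\Theta(1/L)$ as $L$ grows.

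One algorithm gives both upper bounds. It runs Gradient Descent on a small pool of basis functions that it keeps replacing, and it needs no distance function adapted to the norm. Its analysis and the lower bounds rest on the same quantity, the growth of basic sequences in the instance space.

## 1 Introduction

Our aim is to find out how well one can predict on-line, in polynomial time, under an arbitrary norm constraint. An algorithm sees instances $\mathbf x_t$ of norm at most $X$ and predicts outcomes $y_t$. Some vector of dual norm at most $U$ has total square loss at most $K$. Kivinen and Warmuth [KW95] showed that, for all dual $L_p$ norms, every algorithm can be forced to lose $(\sqrt K+UX)^2$. Gradient Descent (GD) meets this bound for $(L_2,L_2)$, and their algorithm EG$^\pm$ comes within a logarithmic factor for $(L_\infty,L_1)$. They singled out as a key problem that of finding the algorithms, and the distance functions behind them, for arbitrary dual pairs.

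For $L_p$ norms the answer is the family of $p$-norm algorithms [GLS01, Gen03, KWH06]. For general norms, Srebro, Sridharan and Tewari [SST11], building on Pisier [Pis75], showed that some distance function always gives nearly optimal regret for linear losses. Gatmiry, Schneider and Jegelka [GSJ24] removed the remaining logarithmic factors and computed such a function in time exponential in the dimension. Using [BLN21], they also showed that checking a proposed function is hard. These results leave open whether an efficient algorithm, perhaps of a different kind, can achieve the optimal loss or even a dimension-free bound.

We answer both questions. Take $U=X=1$ and $K=0$, and let $\ell$ be the number of trials.

- For norms within a factor $D$ of a Euclidean norm, the optimal loss is at most $D^2$. Efficient algorithms can guarantee $O(\ell^a)$ for every $a$ above
$$\alpha(D)=\frac2\pi\arccos\frac1D ,$$
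and for no $a$ below it unless $\mathrm{NP}\subseteq\mathrm{P/poly}$ (Theorems 2 and 7).
- For the class of all norms with optimal loss at most $L$, the corresponding exponent is $1-\Theta(1/L)$. In particular, if any algorithm has bounded loss, then an efficient one has sublinear loss, with no dependence on the dimension.
- If $\mathrm{UP}\not\subseteq\mathrm{P/poly}$, there is a fixed, efficiently computable sequence of norms with optimal loss $O(\log\ell)$ on which even circuits tailored to the norms lose $\Omega(\ell)$ (Theorem 10).

The first two results extend to noisy outcomes. Our algorithm develops another proposal of [KW95], offered there as a heuristic: train weights on a pool of basis functions, and from time to time exchange some of them for new ones. We show that, with the right exchange rule, this method has the best exponent that polynomial time allows.

Computational gaps between on-line and batch learning go back to Blum [Blu94], whose class is Boolean and is built from one-way functions. Hazan and Koren [HK16] proved lower bounds for prediction with experts given an optimization oracle. Weibel et al. [WGKT26] proved lower bounds for convex sets when few oracle calls are allowed per trial. In our lower bounds the learner has the full text of a program for the norm, and the batch problem is a tractable convex program.

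The closest positive results are the oracle-based algorithms of [AAD+23, KS24], which also collect hypotheses fitted to earlier data. Their bounds are exponential in the Littlestone dimension or its real-valued analogue.

## 2 Framework

Let $\|\cdot\|$ be a norm on $\mathbf R^N$, used for instances. Weight vectors are measured in the dual norm $\|\mathbf u\|_*=\max\{\mathbf u\cdot\mathbf x:\|\mathbf x\|\le1\}$. At trial $t=1,\dots,\ell$ an algorithm $A$ receives $\mathbf x_t$, predicts $\hat y_t$, and receives $y_t$. For a trial sequence $S$, put
$$\mathrm{Loss}(A,S)=\sum_t(y_t-\hat y_t)^2,\qquad \mathrm{Loss}(\mathbf u,S)=\sum_t(y_t-\mathbf u\cdot\mathbf x_t)^2 .$$
We call $S$ a *$(U,X,K)$-sequence* if $\|\mathbf x_t\|\le X$ for all $t$ and $\mathrm{Loss}(\mathbf u,S)\le K$ for some $\mathbf u$ with $\|\mathbf u\|_*\le U$. The algorithm is told $U$, $X$, $K$ and $\ell$.

A norm is *$D$-Euclidean* if $H\le\|\cdot\|\le DH$ for some norm $H$ that comes from an inner product. The norm $H$ is not given to the algorithm. A norm is *$L$-learnable* if for all $U$, $X$ and $\ell$ some deterministic algorithm, with unlimited computation, loses at most $LU^2X^2$ on every $(U,X,0)$-sequence.

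A norm is given by a *presentation*. This is a polynomial-time program that, for rational $\mathbf x$ and $\varepsilon>0$, returns a vector $J(\mathbf x)$ with
$$\|J(\mathbf x)\|_*\le1,\qquad J(\mathbf x)\cdot\mathbf x\ge(1-\varepsilon)\|\mathbf x\| ,\qquad J(\mathbf 0)=\mathbf 0 .$$
Thus $J(\mathbf x)$ is an approximate subgradient of the norm. Its components are binary fractions whose length depends only on the program and on $\varepsilon$.

An algorithm receives the presentation as input. It is *efficient* if its time is polynomial in $N$, $\ell$, the lengths of the numbers it receives, and the length and running time of the presentation.

Finally, vectors $\mathbf z_1,\dots,\mathbf z_n$ form a *$\lambda$-basic sequence* if
$$\Big\|\sum_{i\le k}a_i\mathbf z_i\Big\|\le\lambda\Big\|\sum_{i\le n}a_i\mathbf z_i\Big\|\quad\text{for all }k\text{ and all real }a_i .$$
Let $B(n,\lambda)$ be the least $B$ such that $\|\sum_i\mathbf z_i\|^2\le B\sum_i\|\mathbf z_i\|^2$ for every $\lambda$-basic sequence of length at most $n$. Always $1\le B(n,\lambda)\le n$.

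## 3 The algorithm

Write $\delta_t=y_t-\hat y_t$ for the residual. For a set $I$ of trials, write
$$\boldsymbol\theta_I=\sum_{t\in I}\delta_t\mathbf x_t .$$

The *Basis Exchange* algorithm (BX) has as parameters an integer $n\ge2$, an accuracy $\varepsilon<1/4$ with $1/\varepsilon$ an integer, and a learning rate $\eta$. We require
$$\lambda:=\Big(\frac{1+\varepsilon}{1-4\varepsilon}\Big)^n\le2 .\tag{1}$$

Let $h\ge1$ be least with $n^h\ge\ell$, and pad the sequence with trials $(\mathbf 0,0)$ to length $n^h$. For $0\le j\le h$, divide the trials into consecutive *blocks* of length $n^j$, which form *level $j$*. A block of positive level has $n$ *children* on the level below.

Every block $I$ of level less than $h$ has a finite *pool* $F(I)$ of vectors. When the block ends, it may be marked as *kept*. The rules are as follows.

1. When $I$ starts, let $I_1,\dots,I_k$ be its earlier siblings that were kept, and let $s_i=J(\boldsymbol\theta_{I_i})\cdot\boldsymbol\theta_{I_i}$. Set
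$$F(I)=\Big\{J\Big(\sum_{i=1}^k\frac{a_i}{s_i}\boldsymbol\theta_{I_i}\Big):\ a_i\in[-4,4]\cap\frac{\varepsilon}{n}\mathbf Z\Big\}.$$
Each $\mathbf f\in F(I)$ gets a weight $v_{I,\mathbf f}=0$.

2. At trial $t$, predict
$$\hat y_t=\sum_{I\ni t}\ \sum_{\mathbf f\in F(I)}v_{I,\mathbf f}\,(\mathbf f\cdot\mathbf x_t).$$
Then add $\eta\delta_t(\mathbf f\cdot\mathbf x_t)$ to each weight $v_{I,\mathbf f}$ that occurs in this sum.

3. When $I$ ends, compute $r_I=\max_{\mathbf f\in F(I)}|\mathbf f\cdot\boldsymbol\theta_I|$. Mark $I$ as kept if $r_I<\varepsilon J(\boldsymbol\theta_I)\cdot\boldsymbol\theta_I$. Discard its pool and weights.

Step 2 is GD on the basis functions $\mathbf x\mapsto\mathbf f\cdot\mathbf x$. A pool has at most $m=(8n/\varepsilon+1)^n$ members. For fixed $n$ and $\varepsilon$, a trial therefore takes on average $O(N\log\ell)$ arithmetic operations and $O(1)$ calls to $J$. The residuals obey a linear recurrence whose coefficients have polynomial length, so all numbers have polynomial length. Hence BX is efficient.

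## 4 Motivating the exchange rule

If the outcomes are $\mathbf u\cdot\mathbf x_t$, then $\sum_t\delta_ty_t=\mathbf u\cdot\boldsymbol\theta$, where $\boldsymbol\theta=\sum_t\delta_t\mathbf x_t$. An algorithm should therefore keep $\|\boldsymbol\theta\|$ small. An update derived from a distance function does this through a smooth potential that dominates the squared norm. Such a potential encodes the global shape of the unit ball, and this is what may be hard to compute.

BX uses only directions that the data have revealed. GD keeps the residuals nearly uncorrelated with each of its basis functions, so $\mathbf f\cdot\boldsymbol\theta_I$ is small for all $\mathbf f\in F(I)$. The pool is chosen to nearly determine the norm on the span of the earlier kept sums. A vector that the pool nearly annihilates cannot cancel any vector in that span, so the kept sums form a basic sequence.

This is Mazur's classical construction of basic sequences, carried out by the learner's own residuals. The use of predictions to decorrelate residuals from test functions is familiar from defensive forecasting [VTS05].

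Sums of basic sequences grow sublinearly in sufficiently smooth spaces [GG71, Jam72]. BX gains this saving once on each level.

## 5 Worst-case loss bounds

### 5.1 The common starting point

Fix a $(U,X,K)$-sequence with comparison vector $\mathbf u$, and let $E=\sum_t\delta_t^2$ be the algorithm's loss. Since $\delta_t=(y_t-\mathbf u\cdot\mathbf x_t)+\mathbf u\cdot\mathbf x_t-\hat y_t$, the Cauchy–Schwarz inequality gives
$$E\le\sqrt{KE}+U\|\boldsymbol\theta\|-\sum_t\delta_t\hat y_t .\tag{2}$$

Each upper bound will reduce (2) to the form
$$E\le b\sqrt E+\frac{P^2}{2\kappa}+\frac{\kappa E}{2},\tag{3}$$
where $\kappa$ is proportional to the learning rate. For $\kappa=P/(b+P)$, the positive root of this quadratic in $\sqrt E$ is $b+P$. Hence (3) then gives $\sqrt E\le b+P$. The untuned choice $\kappa=1$ gives $\sqrt E\le2b+P$.

### 5.2 Upper bounds when a potential is known

For comparison we recall the standard bound for updates derived from a distance function, stated for the conjugate potential (cf. [KWH06]).

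**Theorem 1** *Let $G$ be differentiable, with $G(\mathbf 0)=0$, $G(\boldsymbol\theta)\ge\frac12\|\boldsymbol\theta\|^2$, and*
$$G(\boldsymbol\theta+\mathbf x)\le G(\boldsymbol\theta)+\nabla G(\boldsymbol\theta)\cdot\mathbf x+\tfrac12C^2\|\mathbf x\|^2$$
*for all $\boldsymbol\theta$ and $\mathbf x$. For a suitable $\eta$, the weight vectors $\eta\nabla G(\sum_{s<t}\delta_s\mathbf x_s)$ lose at most $(\sqrt K+CUX)^2$ on every $(U,X,K)$-sequence.*

**Proof** Summing the hypothesis over the trials gives $\eta G(\boldsymbol\theta)\le\sum_t\delta_t\hat y_t+\eta C^2X^2E/2$. Also $U\|\boldsymbol\theta\|\le U^2/(2\eta)+\eta G(\boldsymbol\theta)$. With $\eta=\kappa/(C^2X^2)$, inequality (2) yields (3) for $b=\sqrt K$ and $P=CUX$. □

For a $D$-Euclidean norm, $G=D^2H^2/2$ gives $C=D$. This is GD in the coordinates determined by $H$.

We shall also use the following standard fact [Gen03]. Let $q\ge2$ and let $W$ be a matrix. For a norm of the form $(\Lambda^2\|\mathbf x\|_2^2+\|W\mathbf x\|_q^2)^{1/2}$, half the squared norm satisfies the hypothesis with $C^2=q-1$.

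### 5.3 Upper bounds for BX

**Theorem 2** *Consider either of the following cases.*

*(a) The norm is $D$-Euclidean and $a>\alpha(D)$.*

*(b) The norm is $L$-learnable, $L\ge1$, and $a=1-1/(21L)$.*

*There are $n$, $\varepsilon$ and $c$, depending only on $D$ and $a$ or only on $L$, such that BX with a suitable learning rate satisfies*
$$\mathrm{Loss}(\mathrm{BX},S)\le\big(\sqrt K+c\,\ell^{a/2}UX\big)^2$$
*for every $(U,X,K)$-sequence $S$ of length $\ell$.*

We first analyze a single block. Throughout, $\lambda$ is as in (1) and $B$ is any upper bound for $B(n,\lambda)$.

**Lemma 3** *If a block $I$ has children $I_1,\dots,I_n$, then*
$$\|\boldsymbol\theta_I\|\le\Big(B\sum_i\|\boldsymbol\theta_{I_i}\|^2\Big)^{1/2}+\frac2\varepsilon\Big(n\sum_ir_{I_i}^2\Big)^{1/2}.$$

**Proof** Let $\mathbf z_1,\mathbf z_2,\dots$ be the sums of the kept children, in order. They are nonzero. Put $s_i=J(\mathbf z_i)\cdot\mathbf z_i$, so that $1\le\|\mathbf z_i/s_i\|\le2$, and put $\omega=(1+\varepsilon)/(1-4\varepsilon)$. We show by induction that $\mathbf z_1,\dots,\mathbf z_k$ is $\omega^{k-1}$-basic.

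Assume this for $k$, and let $\mathbf y=\sum_{i\le k}a_i\mathbf z_i/s_i$ have norm 1. By (1), each partial sum has norm at most 2, so $|a_i|\le4$. Rounding the $a_i$ to the grid of Step 1 gives a vector $\mathbf y'$ with $\|\mathbf y-\mathbf y'\|\le\varepsilon$. The vector $\mathbf f=J(\mathbf y')$ belongs to the pool of the next kept child. Therefore
$$\mathbf f\cdot\mathbf y\ge(1-\varepsilon)^2-\varepsilon\ge1-3\varepsilon,\qquad|\mathbf f\cdot\mathbf z_{k+1}|\le\varepsilon\|\mathbf z_{k+1}\| .$$
For every multiple $\mathbf z$ of $\mathbf z_{k+1}$ we get
$$\|\mathbf y+\mathbf z\|\ge1-3\varepsilon-\varepsilon\|\mathbf z\|\ge1-4\varepsilon-\varepsilon\|\mathbf y+\mathbf z\| .$$
Thus $\|\mathbf y\|\le\omega\|\mathbf y+\mathbf z\|$, which completes the induction.

The kept sums are therefore $\lambda$-basic, and the first term of the lemma bounds the norm of their total. A child $I_i$ that is not kept has $\|\boldsymbol\theta_{I_i}\|\le2r_{I_i}/\varepsilon$. The second term bounds the sum of these norms. □

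Next we combine the levels and account for the errors $r_I$.

**Lemma 4** *For every norm, BX with a suitable learning rate satisfies*
$$\mathrm{Loss}(\mathrm{BX},S)\le\Big(\sqrt K+\frac{4h\sqrt{nm}}{\varepsilon}\,B^{h/2}UX\Big)^2 .$$

**Proof** Let $S_j^2$ and $R_j^2$ be the sums of $\|\boldsymbol\theta_I\|^2$ and of $r_I^2$ over the blocks of level $j$. Let $R^2=\sum_{j<h}R_j^2$. Lemma 3 and the triangle inequality in $L_2$ give
$$S_{j+1}\le\sqrt B\,S_j+\frac{2\sqrt n}{\varepsilon}R_j .$$
Since $S_0\le X\sqrt E$ and $B\ge1$,
$$\|\boldsymbol\theta\|=S_h\le B^{h/2}\Big(X\sqrt E+\frac{2\sqrt{nh}}\varepsilon R\Big).\tag{4}$$

At a trial $t\in I$, the weight $v_{I,\mathbf f}$ equals $\eta\sum_{s\in I,\,s<t}\delta_s\,\mathbf f\cdot\mathbf x_s$. Its total contribution to $\sum_t\delta_t\hat y_t$ is therefore
$$\frac\eta2(\mathbf f\cdot\boldsymbol\theta_I)^2-\frac\eta2\sum_{t\in I}\delta_t^2(\mathbf f\cdot\mathbf x_t)^2 .$$
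At most $hm$ weights are in use at any trial, so
$$\sum_t\delta_t\hat y_t\ge\frac\eta2R^2-\frac\eta2hmX^2E .\tag{5}$$

Put $Q=UXB^{h/2}$, $P=2hQ\sqrt{nm}/\varepsilon$ and $\eta=\kappa/(hmX^2)$. Substitute (4) and (5) into (2). The terms containing $R$ satisfy
$$\frac{2Q\sqrt{nh}}{\varepsilon X}R-\frac\eta2R^2\le\frac{2Q^2nh}{\varepsilon^2X^2\eta}=\frac{P^2}{2\kappa}.$$
We obtain (3) with $b=\sqrt K+Q$. Since $Q\le P$, tuning gives $\sqrt E\le\sqrt K+2P$. □

It remains to bound $B(n,\lambda)$. The growth of basic sequences in Hilbert space has been studied in [MS65, Nik13], and we claim no novelty for the next lemma. We give a proof by the method of Helson and Szegő [HS60] because we need the sharp exponent. Integrals are over the unit circle with normalized measure, and $\mathcal H^p$ denotes the Hardy space.

**Lemma 5** *Let $\Delta>1$ and $n\ge2$. In an inner product space, $B(n,\Delta)\le128\Delta^2n^{\alpha(\Delta)}$.*

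**Proof** Put $\alpha=\alpha(\Delta)$ and $\rho=\sin(\pi\alpha/2)=\sqrt{1-\Delta^{-2}}$. A sequence is $\Delta$-basic exactly when
$$|\langle\mathbf y,\mathbf z\rangle|\le\rho\|\mathbf y\|\|\mathbf z\|\tag{6}$$
whenever $\mathbf y$ is in the span of an initial segment and $\mathbf z$ is in the span of the remaining vectors. This is seen by minimizing $\|\mathbf y+s\mathbf z\|$ over $s$. Condition (6) persists for complex coefficients.

Let $\mathbf z_1,\dots,\mathbf z_n$ be $\Delta$-basic and not all zero. Put $Z(\zeta)=\sum_j\zeta^j\mathbf z_j$, and let $w=\|Z\|^2$ on the circle. Let $p$ and $p'$ be trigonometric polynomials with only positive and only nonpositive frequencies, respectively. The $k$th Fourier coefficient of $pZ$ lies in the span of the $\mathbf z_j$ with $j<k$. That of $p'Z$ lies in the span of those with $j\ge k$. By Parseval's identity and (6),
$$\Big|\int p\,\overline{p'}\,w\Big|\le\rho\Big(\int|p|^2w\Big)^{1/2}\Big(\int|p'|^2w\Big)^{1/2}.$$

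Write $w=|\psi|^2$ with $\psi$ an outer polynomial. The polynomial multiples of $\psi$ are dense in $\mathcal H^2$. Hence
$$\Big|\int FF'\,\frac{w}{\psi^2}\Big|\le\rho\|F\|_2\|F'\|_2\qquad\text{for all }F,F'\in\mathcal H^2\text{ with }F(0)=0 .$$
Nehari's theorem [Neh57] says that this condition puts $w/\psi^2$ within $\rho$, in the supremum norm, of a function in $\mathcal H^\infty$. Multiplying by $\psi^2$, we obtain $g\in\mathcal H^\infty$ with
$$|w-g|\le\rho w\quad\text{almost everywhere.}\tag{7}$$

By (7), the boundary values of $g$ lie in the sector $|\arg g|\le\pi\alpha/2$ and satisfy $\mathrm{Re}\,g\ge(1-\rho)w$. Taking Poisson averages, $g$ lies in the same sector throughout the disc and has no zeros there. So $g^{1/\alpha}$ has nonnegative real part, and its Herglotz representation gives
$$|g(r)|\le\Big(\frac{2}{1-r}\Big)^\alpha|g(0)|\qquad(0\le r<1).$$
Moreover $|g(0)|\le(1+\rho)\int w=(1+\rho)\sum_j\|\mathbf z_j\|^2$. By Jensen's inequality, $\|Z(r)\|^2$ is at most the Poisson average of $w$ at $r$, which is at most $|g(r)|/(1-\rho)$. For $r=1-1/n$ this gives
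$$\Big\|\sum_jr^j\mathbf z_j\Big\|^2\le\frac{1+\rho}{1-\rho}(2n)^\alpha\sum_j\|\mathbf z_j\|^2\le8\Delta^2n^\alpha\sum_j\|\mathbf z_j\|^2 .$$
Apply this to the $\Delta$-basic sequence $r^{-j}\mathbf z_j$, and use $r^{-2n}\le16$. □

For a general norm, a binary search takes the place of complex analysis.

**Lemma 6** *Let the norm be $L$-learnable, let $\lambda^2\le17/16$, and let $k=\lfloor17L\rfloor+1$. Then $B(n,\lambda)\le n/2$ for $n=2^{k+2}$.*

**Proof** Let the $\mathbf z_i$ be at most $n$ nonzero vectors forming a $\lambda$-basic sequence. Choose $\mathbf f$ with $\|\mathbf f\|_*=1$ and $\mathbf f\cdot\sum_i\mathbf z_i=\|\sum_i\mathbf z_i\|$. Put $c_i=\mathbf f\cdot\mathbf z_i/\|\mathbf z_i\|$. By the Cauchy–Schwarz inequality, it suffices to show that $\sum_ic_i^2\le n/2$.

By the Hahn–Banach theorem, for each $j\ge0$ there is a vector $\mathbf u_j$ with $\|\mathbf u_j\|_*\le\lambda$ that agrees with $\mathbf f$ on the $\mathbf z_i$ with $i\le j$ and vanishes on the others. On the instance $\mathbf z_i/\|\mathbf z_i\|$ it gives the outcome $c_i$ if $i\le j$, and $0$ otherwise.

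Suppose that $2^k-1$ indices have $|c_i|\ge1/2$. An adversary can then conduct a binary search for $j$ over these indices for $k$ trials, always choosing the outcome farther from the prediction. This produces a $(\lambda,1,0)$-sequence with loss at least $k/16>L\lambda^2$, a contradiction. Hence $\sum_ic_i^2\le2^k+n/4=n/2$. □

**Proof of Theorem 2** By Lemma 4, it suffices to arrange $B(n,\lambda)\le n^{a'}$ for some $a'<a$. Indeed, we may then take $B^h\le(n\ell)^{a'}$, and the logarithmic factor $h$ is absorbed.

For (a), choose $\lambda_0\in(1,2]$ with $\alpha(\lambda_0D)<a$. A $\lambda_0$-basic sequence is $\lambda_0D$-basic with respect to $H$. Lemma 5 therefore gives
$$B(n,\lambda_0)\le128\lambda_0^2D^4n^{\alpha(\lambda_0D)}.$$
Choose $n$ large, and then $\varepsilon$ so small that $\lambda\le\lambda_0$.

For (b), take $n$ from Lemma 6 and choose $\varepsilon$ so that $\lambda^2\le17/16$. Then $n/2=n^{1-1/(k+2)}$, and $k+2\le20L$. □

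### 5.4 Lower bounds

We now show that these exponents cannot be improved, exactly in case (a) and up to a constant factor in $1-a$ in case (b).

**Theorem 7** *Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. Let $A$ be an efficient, possibly randomized, algorithm. Let $K=K(\ell)\ge0$ be integers bounded by a polynomial in $\ell$. Consider either of the following classes.*

*(a) The $D$-Euclidean norms, with $D>1$ and $0<a<\alpha(D)$.*

*(b) The $L$-learnable norms, with $L>72$ and $a=1-72/L$.*

*For infinitely many $\ell$ there are a norm in the class, with dimension, presentation length and presentation time polynomial in $\ell$, and a $(1,1,K)$-sequence $S$ of length $\ell$, such that*
$$\mathrm E[\mathrm{Loss}(A,S)]\ge\big(\sqrt K+\ell^{a/2}\big)^2 .$$

The idea is to hide a basic sequence in the norm. The sign of its $t$th vector is the answer to a hard puzzle, and the direction of the next vector encodes the solution. The norm must nevertheless be computable without solving any puzzle. We arrange that a hidden direction affects the value at $\mathbf x$ only if it can be decoded from $\mathbf x$. Decoding followed by verification comes from [GL89], and the decreasing offsets in (8) below come from [Nem94].

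**Lemma 8** *For positive integers $k$ and $1/\gamma$ there is a polynomial-time map from $k$-bit messages $\sigma$ to rational Euclidean unit vectors $\mathbf e(\sigma)$ with the following property. Given $\mathbf x\ne\mathbf 0$, one can list all $\sigma$ with $|\mathbf e(\sigma)\cdot\mathbf x|\ge\gamma\|\mathbf x\|_2$ in polynomial time. The dimension and the length of the list are polynomial in $k$ and $1/\gamma$.*

**Proof** Let $q$ be the least power of 4 above $64k/\gamma^6$. Index the coordinates by $\mathbf F_q^2$, and regard $\sigma$ as the coefficients of a polynomial of degree less than $k$. Let $\mathbf e(\sigma)$ equal $q^{-1/2}$ on the graph of this polynomial and $0$ elsewhere.

Assume $\|\mathbf x\|_2=1$. Let $T$ be the set of coordinates with $|x_i|\ge\gamma/(2\sqrt q)$, so that $|T|\le4q/\gamma^2$. The other coordinates contribute at most $\gamma/2$ to $|\mathbf e(\sigma)\cdot\mathbf x|$. Hence, if $|\mathbf e(\sigma)\cdot\mathbf x|\ge\gamma$, the graph meets $T$ in at least $\gamma^2q/4>\sqrt{k|T|}$ points. Guruswami and Sudan [GS99] show that all polynomials of degree at most $k$ passing through more than $\sqrt{k|T|}$ points of $T$ can be listed in time polynomial in $q$. We test each candidate. □

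For $\mathbf a\in\mathbf R^\ell$, let $\mathbf a_{\le t}$ and $\mathbf a_{<t}$ be obtained by setting the other components to zero. Let $\mathbf 1=(1,\dots,1)$.

**Lemma 9** *Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. Fix $\Delta\ge1$ and an integer $\Lambda\ge1$. For all large powers $\ell$ of a fixed integer, let $\nu$ be a norm on $\mathbf R^\ell$ with a presentation of length and time polynomial in $\ell$. Suppose that the coordinate vectors have $\nu$-norm at most 1 and are $\Delta$-basic, and that $\nu(\mathbf 1)\ge1$.*

*Let $A$ and $K$ be as in Theorem 7. For infinitely many $\ell$ there are a norm $\|\cdot\|$ of polynomial dimension with a polynomial presentation, a matrix $W$, and a $(1,1,K)$-sequence $S$ of length $\ell$, such that*
$$H\le\|\cdot\|\le(\Delta+2/\Lambda)H\qquad\text{for }H(\mathbf x)=\big(\Lambda^2\|\mathbf x\|_2^2+\nu(W\mathbf x)^2\big)^{1/2},$$
*and*
$$\mathrm E[\mathrm{Loss}(A,S)]\ge\Big(\sqrt K+\frac{\nu(\mathbf 1)}{4(\Lambda+2)\sqrt\ell}\Big)^2 .$$

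**Proof** A *puzzle* is an $\ell$-bit description of a Boolean formula with exactly one satisfying assignment, together with one of its variables. The *solution* is the assignment. The *answer* is the value $\pm1$ of that variable.

*The norm.* Take $\ell$ puzzles, with answers $b_1,\dots,b_\ell$. Use $\ell$ orthogonal copies of the space in Lemma 8, with $k=\ell^2$ and $\gamma=1/\ell$. Let $\mathbf e_t$ be the codeword, in copy $t$, of the solutions of the first $t-1$ puzzles, padded with zeros. The vectors $\mathbf e_t$ are orthonormal. Define $(W\mathbf x)_t=b_t\,\mathbf e_t\cdot\mathbf x$. Put $M_0(\mathbf x)=\|\mathbf x\|_2$ and, for $1\le t\le\ell$,
$$M_t(\mathbf x)=\nu\big((W\mathbf x)_{<t}\big)+|\mathbf e_t\cdot\mathbf x|+\Big(1-\frac t\ell\Big)\|\mathbf x\|_2 .\tag{8}$$
Let $M=\max_{0\le t\le\ell}M_t$ and
$$\|\mathbf x\|=\big(\Lambda^2\|\mathbf x\|_2^2+M(\mathbf x)^2\big)^{1/2}.$$
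This is a norm. Since
$$\nu(W\mathbf x)\le M_\ell(\mathbf x)\le M(\mathbf x)\le\Delta\nu(W\mathbf x)+2\|\mathbf x\|_2 ,$$
it compares with $H$ as claimed.

*The presentation.* The triangle inequality for $\nu$ gives
$$M_t(\mathbf x)\le M_{t-1}(\mathbf x)+|\mathbf e_t\cdot\mathbf x|-\|\mathbf x\|_2/\ell .\tag{9}$$
So an index $t\ge1$ can attain the maximum only if $|\mathbf e_t\cdot\mathbf x|\ge\|\mathbf x\|_2/\ell$.

Given $\mathbf x\ne\mathbf 0$, the program applies Lemma 8 to the component of $\mathbf x$ in each copy $t$, skipping zero components. It accepts a candidate only if the candidate is correctly padded and solves the first $t-1$ puzzles. By uniqueness, an accepted candidate is the true message. It determines $\mathbf e_1,\dots,\mathbf e_t$ and $b_1,\dots,b_{t-1}$, and hence the function $M_t$.

The program thus obtains $M_0$ and some of the other $M_t$, including every maximizer. Each norm $(\Lambda^2\|\cdot\|_2^2+M_t^2)^{1/2}$ is at most $\|\cdot\|$, and for a maximizer it equals $\|\cdot\|$ at $\mathbf x$. Using the presentation of $\nu$, the program computes an approximate subgradient at $\mathbf x$ of each norm it has obtained. It returns the one with the largest scalar product with $\mathbf x$. The text of this program contains the puzzles but none of their solutions.

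*The trial sequence.* The presentation of $\nu$, applied to $\mathbf 1$, gives a vector $\mathbf c$ with $\mathbf c\cdot\mathbf a\le\nu(\mathbf a)$ for all $\mathbf a$ and $\mathbf c\cdot\mathbf 1\ge\nu(\mathbf 1)/2$. Let $\mathbf u=\sum_tb_tc_t\mathbf e_t$. Then $\mathbf u\cdot\mathbf x=\mathbf c\cdot W\mathbf x\le\|\mathbf x\|$, so $\|\mathbf u\|_*\le1$.

Since $M(\mathbf e_t)\le2$, the instances $\mathbf x_t=\mathbf e_t/(\Lambda+2)$ have norm at most 1. Put
$$d_t=\frac{c_t}{\Lambda+2},\qquad\Gamma=\Big(\sum_td_t^2\Big)^{1/2}\ge\frac{\nu(\mathbf 1)}{2(\Lambda+2)\sqrt\ell}.$$
Let $\mu\ge1$ be the largest multiple of $1/4$ with $(\mu-1)\Gamma\le\sqrt K$, and let $y_t=\mu b_td_t$. Then $\mathrm{Loss}(\mathbf u,S)\le K$ and $\mu\Gamma>\sqrt K+3\Gamma/4$. Also $\mu$ is polynomially bounded.

*The reduction.* Suppose that, for all large $\ell$ and all choices of puzzles, the expected loss of $A$ is below $(\sqrt K+\Gamma/2)^2$. It is then at most $(1-\xi)\mu^2\Gamma^2$, where $\xi=1/(4\mu)$. For $d_t\ne0$, let $p_t$ be $\hat y_t/(\mu d_t)$ clipped to $[-1,1]$. The loss at trial $t$ is at least $\mu^2d_t^2(1-2b_tp_t)$. Hence
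$$\sum_{t:\,d_t\neq0}d_t^2\,\mathrm E[b_tp_t]\ge\frac{\xi}{2}\Gamma^2 .$$

Let $\pi$ be any distribution on puzzles, and draw the $\ell$ puzzles independently from $\pi$. Some $t$ has $\mathrm E[b_tp_t]\ge\xi/2$. Fix the other puzzles and the random bits of $A$ so that this inequality persists.

The input of $A$ up to its $t$th prediction depends only on the puzzles and on the first $t-1$ solutions. Those solutions are now fixed. We therefore have a polynomial-size circuit that maps a puzzle to a number $p\in[-1,1]$ with $\mathrm E_\pi[bp]\ge\xi/2$, where $b$ is the answer. The size bound does not depend on $\pi$.

By the minimax theorem, used as in [Imp95], some distribution on such circuits has $\mathrm E[bp]\ge\xi/2$ for every puzzle. There are at most $2^\ell$ puzzles. By Hoeffding's inequality, some sum of $O(\ell/\xi^2)$ of these circuits has the correct sign on all of them.

Running this circuit once for each variable, we can find the satisfying assignment of any uniquely satisfiable formula. Padding covers all input lengths. Satisfiability reduces to this task in randomized polynomial time [VV86], so $\mathrm{NP}\subseteq\mathrm{P/poly}$, a contradiction. □

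**Proof of Theorem 7** We supply a norm $\nu$ for each case.

(a) We use exponentials with a power weight, as in [Bab48, HS60]. Choose $\Delta\in(1,D)$ with $\alpha=\alpha(\Delta)>a$, and let $\rho=\sin(\pi\alpha/2)$. The function
$$g(\zeta)=\Big(\frac{1+\zeta}{1-\zeta}\Big)^\alpha$$
lies in $\mathcal H^1$, and its boundary values have argument $\pm\pi\alpha/2$. Hence the weight $w=|g|/\cos(\pi\alpha/2)$ satisfies $|w-g|=\rho w$.

Consider $\zeta,\zeta^2,\dots,\zeta^\ell$ in $L_2(w)$. Let $y$ be a combination of an initial segment and $z$ a combination of the rest. Then $z\bar y$ is a polynomial without constant term, so $\int z\bar yg=0$. It follows that
$$\Big|\int z\bar yw\Big|\le\rho\int|z||y|w .$$
So (6) holds, and the sequence is $\Delta$-basic. Its members have a common norm independent of $\ell$, and their Gram matrix is real because $w(\bar\zeta)=w(\zeta)$.

Where $|\arg\zeta|\le1/\ell$, we have $|\sum_j\zeta^j|\ge\ell/2$ and $w\ge\ell^\alpha$. The squared norm of the sum is therefore $\Omega(\ell^{1+\alpha})$.

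Normalize the Gram matrix to have unit diagonal, and average it with the identity. This preserves (6) and makes all eigenvalues at least $1/2$. Rounding the off-diagonal entries to multiples of $\ell^{-2}$ now changes the corresponding norm by a factor $1+O(1/\ell)$. Let $\nu$ be the result.

For any fixed $\Delta'\in(\Delta,D)$ and all large $\ell$, the coordinate vectors are $\Delta'$-basic for $\nu$. Apply Lemma 9 with $\Delta'+2/\Lambda\le D$. The norm $H$ comes from an inner product, so the constructed norm is $D$-Euclidean. Since $\nu(\mathbf 1)/\sqrt\ell=\Omega(\ell^{\alpha/2})$ and $\alpha>a$, the bound follows.

(b) Let $q=\lfloor L/36\rfloor+1$, $n=2^q$ and $\ell=n^h$. Divide $\{1,\dots,\ell\}$ into blocks as in Section 3. For a block $I$ of positive level, form the $n$ sums of $\mathbf a$ over its first $1,2,\dots,n$ children. Let $m_I(\mathbf a)$ be the largest of their absolute values. Define
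$$\nu(\mathbf a)=\Big(\sum_{j=1}^h\ \sum_{I\text{ of level }j}\big(2^{-j}m_I(\mathbf a)\big)^q\Big)^{1/q}.$$
Coordinate vectors have norm at most 1, and $\nu(\mathbf 1)\ge2^{-h}\ell=\ell^{1-1/q}$.

We check that the coordinate vectors are 2-basic. Let $I_j$ be the block of level $j$ that contains $t$. For every other block, passing from $\mathbf a$ to $\mathbf a_{\le t}$ either preserves $m_I$ or makes it zero. The part of $I_j$ up to $t$ splits into at most one initial run of children from each of $I_1,\dots,I_j$. Hence
$$2^{-j}m_{I_j}(\mathbf a_{\le t})\le\sum_{i=1}^j2^{-(j-i)}\cdot2^{-i}m_{I_i}(\mathbf a).$$
Young's convolution inequality now gives $\nu(\mathbf a_{\le t})\le2\nu(\mathbf a)$.

Apply Lemma 9 with $\Delta=\Lambda=2$, so that $H\le\|\cdot\|\le3H$. Since $1-2/q>a$, the loss is as claimed.

It remains to check learnability. Replace each maximum $m_I$ by the $L_q$ norm of the same $n$ numbers, and let $H'$ be the resulting version of $H$. As $n^{1/q}=2$, we have $H'/2\le\|\cdot\|\le3H'$. By the fact following Theorem 1, $G=\frac92H'^2$ satisfies that theorem with $C^2=36(q-1)\le L$. So the norm is $L$-learnable. □

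### 5.5 A fixed sequence of norms

In Theorem 7(a) a good and fast algorithm exists for each norm, and the difficulty is to find it. Under a stronger assumption, there are norms for which no such algorithm exists. Recall that UP consists of the NP languages that have a verifier accepting at most one witness per input. The assumption below holds, for example, if factoring has no polynomial-size circuits.

**Theorem 10** *Assume $\mathrm{UP}\not\subseteq\mathrm{P/poly}$. There is a sequence of norms indexed by $\ell$, of dimension polynomial in $\ell$ and presented by a single program, with the following properties on $(1,1,0)$-sequences of length $\ell$. Some algorithm always loses $O(\log\ell)$. Every family of polynomial-size circuits has worst-case loss at least $\ell/16$ for infinitely many $\ell$.*

**Proof** Fix a language in UP without polynomial-size circuits. A puzzle now consists of an input and a position in its witness, with both the puzzle and the witness padded to $\ell$ bits. A *key* is any list of $\ell$ puzzles, solvable or not. A *transcript* $\sigma$ of depth $t\le\ell$ is a key together with the witnesses of its first $t-1$ puzzles. A key has at most one transcript of each depth.

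Use Lemma 8 with $k=2\ell^2$ and $\gamma=\ell^{-2}$, and place the codeword $\mathbf e_\sigma$ in copy $t$. Let $\mathbf g_\sigma=\sum_{s<t}b_s\mathbf e_{\sigma(s)}$, where $\sigma(s)$ is the transcript of depth $s$ with the same key and $b_s$ is the $s$th answer. Define $\|\mathbf x\|$ as the maximum of $\|\mathbf x\|_2$ and, over all transcripts, of
$$M_\sigma(\mathbf x)=|\mathbf g_\sigma\cdot\mathbf x|+|\mathbf e_\sigma\cdot\mathbf x|+(1-t/\ell)\|\mathbf x\|_2 .$$
Inequality (9) holds along the transcripts of each key. Every maximizing transcript can therefore be decoded from $\mathbf x$ and verified, which gives the presentation.

For the lower bound, take a key whose puzzles are all solvable, and let $\sigma$ be its transcript of depth $\ell$. The instances $\mathbf e_{\sigma(t)}/2$ have norm at most 1. The vector $\mathbf u=\sum_tb_t\mathbf e_{\sigma(t)}$ satisfies $\mathbf u\cdot\mathbf x\le M_\sigma(\mathbf x)$, so $\|\mathbf u\|_*\le1$. The reduction in Lemma 9 applies with $d_t=1/2$ and $\mu=1$. It turns circuits with loss below $\ell/16$ into circuits that find all witnesses, contrary to the choice of the language.

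For the upper bound, note that $\|\mathbf x\|\le2\|\mathbf x\|_2+\max_\sigma|\mathbf g_\sigma\cdot\mathbf x|$. By duality, every $\mathbf u$ with $\|\mathbf u\|_*\le1$ can be written as
$$\mathbf u=\mathbf v+\sum_\sigma\beta_\sigma\mathbf g_\sigma,\qquad\|\mathbf v\|_2\le2,\quad\sum_\sigma|\beta_\sigma|\le1 .$$

Call a key *seen* once some nonzero instance $\mathbf x$ has had $|\mathbf e_\sigma\cdot\mathbf x|\ge\gamma\|\mathbf x\|_2$ for one of its transcripts. By Lemma 8, the seen keys have at most $P=\ell^{O(1)}$ transcripts in total. Append $P$ coordinates to each instance, initially zero. When a key is first seen, and before predicting, find its transcripts by exhaustive search and assign each a fresh coordinate. From then on, the coordinate of $\sigma$ holds $\mathbf g_\sigma\cdot\mathbf x\in[-1,1]$.

Transcripts of unseen keys satisfy $|\mathbf g_\sigma\cdot\mathbf x|\le\ell\gamma=1/\ell$. So $\mathbf v$, together with the $\beta_\sigma$ of the assigned coordinates, has total loss at most $1/\ell$ on the expanded instances. Apply Theorem 1 with the $L_2$ norm on the old coordinates and the $L_q$ norm on the new ones, where $q=\max(2,\ln P)$. The expanded instances and this comparison vector have norm $O(1)$, and $C^2=q-1$. The loss is $O(\log\ell)$. □

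## 6 Comparison of the algorithms

### 6.1 Comparison of the bounds

The table summarizes the noise-free case with $U=X=1$. In the first four rows, the last column gives the optimal exponent.

| Norms | Unlimited computation | Polynomial time |
|---|---|---|
| $1.01$-Euclidean | at most $1.03$ | $\ell^{0.089\ldots}$ |
| $\sqrt2$-Euclidean | at most $2$ | $\ell^{1/2}$ |
| $2$-Euclidean | at most $4$ | $\ell^{2/3}$ |
| $L$-learnable, $L$ large | at most $L$ | $\ell^{1-\Theta(1/L)}$ |
| Theorem 10 | $O(\log\ell)$ | $\Omega(\ell)$ infinitely often |

For the norms in the first row, an algorithm within three percent of the lower bound of [KW95] exists, and it is GD after a change of coordinates. Nevertheless, no efficient algorithm has bounded loss on all of these norms. Near $D=1$ the exponent is about $(2/\pi)\sqrt{2(D-1)}$, so small distortions already have a marked effect.

### 6.2 Discussion

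Theorem 7 applies to all efficient algorithms, including those that predict nonlinearly. Together with Theorem 1, it shows under the same assumption that no efficient procedure can turn a presentation into an efficiently usable potential with $C=N^{o(1)}$. This holds even when a quadratic potential with $C=1.01$ is promised to exist.

The lower bounds concern the hardest norms in each class. When a good distance function is known, as for $L_p$ norms, the corresponding update has a better bound than BX. The constants for BX are also large, since the pool size $m$ is exponential in $n$. We make no claim that BX is practical in its present form.

## 7 Conclusion

Three ideas carry the results.

1. Exchanging basis functions can take the place of a distance function. If the new functions are subgradients of the norm at combinations of earlier residual sums, GD makes those sums nearly a basic sequence.

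2. Conversely, an explicitly given basic sequence can be hidden in a computable norm so that each label requires solving a new hard problem.

3. The best exponent attainable in polynomial time is therefore governed by the growth of basic sequences. For $D$-Euclidean norms this growth is known exactly, which gives the exponent $(2/\pi)\arccos(1/D)$.

Several questions remain. We have determined the exponent for $L$-learnable norms only up to the constant in $1-\Theta(1/L)$. We do not know whether loss $O(\ell^{\alpha(D)})$ is attainable with no slack in the exponent. It would also be useful to find exchange rules with much smaller pools, for which EG$^\pm$ may be a better inner algorithm than GD.
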